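# Trading Importance Sampling for Memory: Nearly Tight Bounds for Strongly Convex Sums of Smooth, Possibly Nonconvex Functions in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance sampling has been proposed as a way to reduce variance with one gradient per sampled index and no table of past gradients. We study how much any such method can gain. The objective is a strongly convex average of $n$ smooth, possibly nonconvex functions on $\mathbb{R}^d$, with condition number $\kappa$ polynomial in $n$. An algorithm keeps $Sd$ bits, where $1\le S\le n$, and samples no index with probability above $\rho/n$. Its queries have polynomially bounded norm, and its gradients carry a polynomially small Gaussian error. We prove that for sufficiently large $d$, every such algorithm needs

$$\frac{n^{1-o(1)}\sqrt{\kappa}}{\rho\,S^{1/4}}$$

queries. We match this up to a factor $n^{o(1)}$ when the precision is high enough, $S\ge C\log n$, and $\rho S^{1/4}\le\min\{n^{1/4},\sqrt\kappa\}$. In this range, an importance ratio of $\rho$ is worth as much as multiplying the memory by $\rho^4$. With uniform sampling and nearly linear memory, no method beats full-batch accelerated gradient descent by a polynomial factor. The lower bound assumes nothing about the form of the updates, and it extends to sampling. It does not cover the smaller class of sums with convex components.

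## 1 Introduction

This paper is about minimizing an average

$$F(x) \coloneqq \frac1n\sum_{i=1}^n f_i(x) \tag{1}$$

and sampling from the density proportional to $e^{-F}$. Each $f_i$ has an $L$-Lipschitz gradient, $F$ is $\mu$-strongly convex, and $\kappa=L/\mu$. Accelerated gradient descent minimizes $F$ with $\tilde O(n\sqrt\kappa)$ component gradients. Variance reduction lowers this to $\tilde O(n+n^{3/4}\sqrt\kappa)$ [1], which is optimal for linear-span methods under mean-squared smoothness [2].

The known ways of obtaining this gain use a resource that stochastic gradient descent does not. SAGA [3] stores $n$ gradients. SVRG [4] and its limited-memory variants [5] evaluate the sampled component at two points. El Hanchi [6], and then El Hanchi and Stephens [7], asked whether importance sampling can do without both. Their method, stochastic reweighted gradient (SRG), stores $n$ scalars and evaluates one gradient per sample. For convex components it improves the noise term of stochastic gradient descent, but its guaranteed rate remains sublinear. This leaves open what the best method with the same resources can do.

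Existing lower bounds do not answer this question. The classical ones [2, 8] ignore memory. Arjevani [9] shows that the index of the sampled component must be known, but does not limit what is stored. Memory lower bounds are known for nonsmooth optimization [10, 11] and for high-accuracy regression [12]. They concern methods with about $d^2$ bits of memory, and do not address the gain from variance reduction.

We allow any algorithm that interacts with the data as SRG does. It chooses a point and a distribution, and it receives one sampled index with its gradient. We track two resources: the memory $Sd$, in bits, and the importance ratio $\rho=n\max_i p^i$. The second has to be tracked, because a sampler with $\rho=n$ can repeat an index at will and so run SVRG. For $\kappa$ polynomial in $n$, polynomial precision and sufficiently large $d$, we show that the complexity is

$$\frac{n\sqrt\kappa}{\rho S^{1/4}}$$

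up to a factor $n^{o(1)}$. This holds for $S\ge C\log n$, until the expression drops to the unrestricted rate $n+n^{3/4}\sqrt\kappa$. For example, take $\kappa\ge\sqrt n$. Under uniform sampling, the unrestricted rate needs essentially the whole table of SAGA. With a constant number of stored vectors, an importance ratio of about $n^{1/4}$ is necessary and sufficient.

The difficulty in the lower bound is partial information. The usual hard instance is a chain of hidden directions. A very small correlation with one direction already exposes the next, and a few bits may produce such a correlation. We therefore let information leak, and prove that it decays geometrically along the chain. Three ingredients are needed:

- Noise that cannot be cancelled by combining old queries. This uses the idea of local nondeterminism [13].
- A bound on the Fisher information that fits in memory, in the spirit of [14].
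- A bound showing that running sums do not get around the memory limit. This uses the idea of revealing a random part of the data [15].

The lower bound has three limitations. Its components are nonconvex, although their average is a strongly convex quadratic. Its oracle has polynomial precision and range. Its dimension is very large, and we do not claim a polynomial bound on it.

## 2 Algorithms

Fix a precision exponent $P\ge1$ and a bound $R$ on the norm of the minimizer. Put

$$r\coloneqq n^{P}R,\qquad \delta\coloneqq n^{-P}LR .$$

An *$(S,\rho)$-algorithm* has a memory of $Sd$ bits. It has free access to the parameters, to the current time, and to an unlimited random seed. At time $t$ it chooses a point $x_t$ with $\|x_t\|\le r$ and a distribution $p_t$ with $\max_i p_t^i\le\rho/n$. It receives

$$i_t\sim p_t\qquad\text{and}\qquad \nabla f_{i_t}(x_t)+e_t,\quad e_t\sim N(0,\delta^2 I/d),$$

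with independent errors, and then overwrites its memory. All choices, updates and outputs are arbitrary measurable functions. For large $d$, a table of $n$ finite-precision scalars takes a negligible part of the memory.

Our upper bound uses the following procedure. It combines the momentum scheme of [1] with a nested gradient estimator of the kind used in [16].

**Algorithm 1:** One stage

**Parameters:** cache size $s$, $\ \eta=\frac{1}{2L\sqrt s}$, $\ h=\eta s$, $\ K=\lceil 8/\sqrt{h\mu}\,\rceil$, $\ B=\lceil 200K\kappa\sqrt s\,\rceil$
**Initialization:** $y_0=z_0=x_0$; compute $\nabla F(x_0)$
**for** $k=1,\ldots,K$ **do**
  $x_k=\frac{k-1}{k+1}y_{k-1}+\frac{2}{k+1}z_{k-1}$
  draw $j_1,\ldots,j_B$ independently and uniformly from $[n]$
  $g_k=\nabla F(x_0)+\frac1B\sum_{a=1}^B\left(\nabla f_{j_a}(x_k)-\nabla f_{j_a}(x_0)\right)$
  $w=x_k$
  **repeat** $w\leftarrow w-\eta\left(\nabla f_i(w)-\nabla f_i(x_k)+g_k\right)$ with a fresh uniform $i$
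  **until** a fresh Bernoulli$(1/s)$ variable equals $1$
  $y_k=w,\quad z_k=z_{k-1}-\frac k8(x_k-y_k)$
**end**
**return** $y_K$

Let $b=\lceil n/\rho\rceil$ and suppose that $s\le b$. The uniform distribution on any set of at least $b$ indices is allowed. This lets us implement Algorithm 1 with $s+O(1)$ vectors and $O(n)$ counters.

*Sums.* To form a weighted sum of gradients over a set $J$ at one point, pad $J$ to size at least $b$. Sample uniformly from the padded set until every index of $J$ has appeared. The expected cost is $O((|J|+b)\log n)$ queries.

*Inner steps.* Choose a uniformly random set $J$ of size $s$, pad it to size $b$, and store $\nabla f_i(x_k)$ for $i\in J$. Use this cache for at most $s$ steps, and then draw a new one.

At each step, let $J_0\subset J$ be the set of indices already used. Take $J_0$ as the target with probability $|J_0|/n$, and $J\setminus J_0$ otherwise. Query at $w$, uniformly over the padded set, until the index falls in the target.

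Given the indices used so far, $J\setminus J_0$ is a uniform subset of $[n]\setminus J_0$. So the accepted index is uniform on $[n]$. After $a$ steps the expected wait is at most $1+b/(s-a)$. One inner loop therefore costs $O(b\log n)$ queries in expectation.

## 3 Complexity Analysis

### 3.1 Assumptions

**Assumption 1.** *The average $F$ is $\mu$-strongly convex, and its minimizer satisfies $\|x^*\|\le R$.*

**Assumption 2.** *Every $f_i:\mathbb{R}^d\to\mathbb{R}$ has an $L$-Lipschitz gradient.*

**Assumption 3.** *Every $f_i$ satisfies $\|\nabla f_i(0)\|\le n^{2P}LR$.*

Assumption 3 ensures that a gradient can be stored to the precision of the oracle in $O(Pd\log n)$ bits. We say that an algorithm *solves the problem* if, on every instance satisfying these assumptions, its output $\hat x$ obeys $\|\hat x-x^*\|\le R/20$ with probability at least $2/3$.

### 3.2 Bounding the cost of Algorithm 1

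**Lemma 1.** *Let $s\le\min\{b,\kappa^2\}$. With exact gradients and exact arithmetic, Algorithm 1 satisfies*

$$\mathbb{E}\left[F(y_K)-F(x^*)\right]\le\tfrac12\left[F(x_0)-F(x^*)\right].$$

*Its expected number of queries is $O((n+\kappa^2+b\sqrt\kappa/s^{1/4})\log n)$.*

*Proof.* Condition on the history before iteration $k$, and put $e=g_k-\nabla F(x_k)$. Then $\mathbb{E}e=0$ and $\mathbb{E}\|e\|^2\le L^2\|x_k-x_0\|^2/B$.

Let $w_0=x_k,w_1,\ldots$ be the inner iterates, continued forever. The direction used at $w_t$ is $\nabla F(w_t)+e+\zeta_t$. Here $\zeta_t$ is conditionally centered, with second moment at most $L^2\|w_t-w_0\|^2$. For any fixed $u$, convexity and smoothness give

$$F(w_{t+1})\le F(u)+\langle\nabla F(w_t),w_{t+1}-u\rangle+\tfrac L2\|w_{t+1}-w_t\|^2 .$$

Substitute the update. Using $\eta\le 1/(2L)$ and $\langle\zeta_t,w_t-w_{t+1}\rangle\le\eta\|\zeta_t\|^2+\|w_{t+1}-w_t\|^2/(4\eta)$, we get

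$$\mathbb{E}\left[F(w_{t+1})+\langle e,w_{t+1}-u\rangle\right]\le F(u)+\mathbb{E}\left[\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\eta}+\frac{\|w_t-w_0\|^2}{4h}\right].$$

The length $\ell$ of the loop is geometric. Hence $\mathbb{E}c_{\ell-1}=c_0/s+(1-1/s)\mathbb{E}c_\ell$ for any sequence $(c_t)$ for which these expectations are finite. They are finite here, because $I-\eta\nabla F$ is nonexpansive, so $\mathbb{E}\|w_t-w_0\|^2$ grows at most like $t^2(1+\frac1{4s})^t$.

Average the last display over $t=\ell-1$, and write $G=(x_k-y_k)/h$. Since $\langle e,G\rangle\le 2\|e\|^2+\|G\|^2/8$,

$$\mathbb{E}F(y_k)\le F(u)+\mathbb{E}\langle G,x_k-u\rangle-\tfrac h8\mathbb{E}\|G\|^2+2h\,\mathbb{E}\|e\|^2 .$$

Let $a_k=hk/8$ and $A_k=hk(k+1)/16$, and define

$$\Psi_k\coloneqq A_k\left[F(y_k)-F(x^*)\right]+\tfrac12\|z_k-x^*\|^2 .$$

Take $u=(A_{k-1}y_{k-1}+a_kx^*)/A_k$ and multiply by $A_k$. Since $a_k^2/2\le hA_k/8$,

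$$\mathbb{E}\Psi_k\le\mathbb{E}\Psi_{k-1}+\frac{2hL^2}{B}A_k\,\mathbb{E}\|x_k-x_0\|^2 .$$

Put $D=\|x_0-x^*\|$, and note that $4/\mu\le A_K\le7/\mu$. Suppose that $\mathbb{E}\Psi_{k-1}\le D^2$. Strong convexity gives $A_k\mathbb{E}\|x_k-x^*\|^2\le2D^2(1/\mu+a_k)$, and so $A_k\mathbb{E}\|x_k-x_0\|^2\le46D^2/\mu$. The increment of $\mathbb{E}\Psi$ is then at most $D^2/(4K)$.

Since $\Psi_0=D^2/2$, induction gives $\mathbb{E}\Psi_K\le D^2$. The expected gap is therefore at most $\mu D^2/4$, which proves the first claim. The second follows from $K=O(\sqrt\kappa/s^{1/4})$ and $KB=O(\kappa^2)$. □

**Proposition 1.** *There are an absolute constant $c_0\ge1$ and a constant $C$ depending only on $P$ such that the following holds. If $(n\kappa)^{c_0}\le n^P$, $d\ge n\ge2$ and $S\ge C\log n$, then some $(S,\rho)$-algorithm solves the problem with at most*

$$C\left(n+n^{3/4}\sqrt\kappa+\frac{n\sqrt\kappa}{\rho S^{1/4}}\right)\log^4n$$

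*queries.*

*Proof.* Let $\varepsilon=n^{-P}$, and write $\mathrm{poly}$ for fixed powers of $n\kappa$. Round points to accuracy $\varepsilon R$ and gradients to accuracy $\varepsilon LR$, using nets of Euclidean balls. Each vector takes $O(Pd\log n)$ bits. So we can take $s$ of order $\min\{S/\log n,b,\kappa^2\}$.

Couple one iteration of Algorithm 1 with an exact iteration that has the same starting state and the same indices. An inner step multiplies their root-mean-square distance by at most $(1+\frac1{4s})^{1/2}$, and adds at most $\mathrm{poly}\cdot\varepsilon R$. After averaging over the length of the loop, the distance is at most $\mathrm{poly}\cdot\varepsilon R$.

The function $\sqrt{\Psi_k}$ is $\mathrm{poly}$-Lipschitz in $(y_k,z_k)$. So the induction in Lemma 1 holds with $D$ replaced by $\max\{D,\mathrm{poly}\cdot\varepsilon R\}$. Each stage thus halves the expected gap, up to an additive term $\mathrm{poly}\cdot\varepsilon^2LR^2$. For $\kappa\le\sqrt n$, it is enough to run $O(\log n)$ stages.

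For $\kappa>\sqrt n$, we use the proximal reduction of [17] with $\lambda=L/\sqrt n$. The envelope $y\mapsto\min_x\{F(x)+\frac\lambda2\|x-y\|^2\}$ is $\lambda$-smooth and $\mu/2$-strongly convex, and its minimizer is $x^*$. Apply accelerated gradient descent to it. By [18, Proposition 4], if the initial gap is $\Delta_0$ and all gradient errors have norm at most $\varepsilon'$, then the gap after $k$ iterations is

$$O\left(\left(1-\sqrt{\mu/(2\lambda)}\right)^k\Delta_0+\lambda\varepsilon'^2/\mu^2\right).$$

So $O(\sqrt{\lambda/\mu}\log n)$ gradients of the envelope suffice. Each requires solving a problem with condition number at most $2\sqrt n$. If $c_0$ is large enough, then $O(\log n)$ stages per problem reach the required accuracy on all of them with probability $0.99$, by Markov's inequality. Multiplying by the cost in Lemma 1 gives the stated bound.

As long as no subproblem has failed, the sum of the squared norms of all generated points has expectation at most $\mathrm{poly}\cdot R^2$. So with probability $0.99$, no vector leaves its allowed range. Finally, stop the algorithm after $100$ times its expected number of queries. □

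### 3.3 The hard instance

Fix $\gamma\in(0,\frac12)$, and assume that $1\le\kappa\le n^P$ and $1\le S\le n$. From now on, $c$ and $C$ denote positive constants depending only on $\gamma$ and $P$, and $n$ is large in terms of these. The symbols $o_d$ and $O_d$ refer to $d\to\infty$ with all other parameters fixed. Put

$$m=Sn^\gamma,\qquad \tau=\lceil n^{1-\gamma}\rceil,\qquad \nu=\lceil(P+2)/\gamma\rceil,\qquad q=2\lceil8(P+1)/\gamma\rceil .$$

The problem is invariant under rescaling points and function values, so we may take

$$L=\sqrt m\log^2n,\qquad \mu=L/\kappa,\qquad N=\lfloor 1/(2\sqrt\mu)\rfloor,\qquad R=2\sqrt N .$$

We assume that $N\ge\log n$ until Section 3.5. Let $v_1,\ldots,v_N\sim N(0,I/d)$ be independent, and let $F$ be Nesterov's chain in these directions:

$$F_v(x)=\frac12\left(1-\langle v_1,x\rangle\right)^2+\frac12\sum_{l=2}^N\langle v_{l-1}-v_l,x\rangle^2+\frac\mu2\|x\|^2 .$$

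Let $\delta_0=\delta/\sqrt m$, so that $r/\delta_0\le n^{2P}$. Call $\ell$ a *scale* if $\ell=2^k\delta_0\le r$ for an integer $k\ge0$. Let $\hat H_1,\ldots,\hat H_n$ be independent smooth centered Gaussian fields with covariance

$$\mathbb{E}\left[\hat H_i(x)\hat H_i(y)\right]=\frac md\left(nr^2\langle x,y\rangle+\sum_{\text{scales }\ell}\ell^4e^{-\|x-y\|^2/(2\ell^2)}\right). \tag{2}$$

The first term makes a single gradient nearly uninformative. The second leaves noise of size about $\sqrt m\,\|x-y\|$ in the difference of two gradients.

Partition $[n]$ into *groups* of sizes between $\nu+1$ and $2\nu+1$. Let $H_i$ be $\hat H_i$ minus the average of the fields in its group. Then $\sum_iH_i=0$.

**Lemma 2.** *With probability $1-o_d(1)$, both of the following hold.*

1. *There are functions $f_i$ with average $F_v$ that satisfy Assumptions 1–3 and equal $F_v+H_i$ on the ball of radius $r$.*
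2. *If $|\langle v_l,x\rangle|\le\frac14$ for all $l>N/2$, then $\|x-x^*\|>R/20$.*

*Proof.* Consider a field $H$ with covariance $d^{-1}\ell^4e^{-\|x-y\|^2/(2\ell^2)}$. For unit vectors $u$, the process $u^\top\nabla^2H(x)u$ has variance $3/d$. Its canonical metric is at most $C(\|x-x'\|/\ell+\|u-u'\|)/\sqrt d$. Dudley's entropy bound and Gaussian concentration give

$$\sup_{\|x\|\le2r}\|\nabla^2H(x)\|\le C\sqrt{\log n}$$

with probability $1-o_d(1)$. Summing over the scales gives $\|\nabla^2H_i\|\le C\sqrt m\log^{3/2}n$ on this ball.

Keep the affine Taylor part of $H_i$ at the origin. Multiply the remainder by a common smooth cutoff that passes from $1$ to $0$ between the radii $r$ and $2r$. This preserves $\sum_iH_i=0$ and changes the Hessian bound by a constant factor.

The Gram matrix of the $v_l$ tends to the identity, so $\|\nabla^2F_v\|\le6$. This gives Assumption 2. Assumption 3 follows from $\|\nabla H_i(0)\|\le Cr\sqrt{nm}$.

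Now suppose that the $v_l$ are orthonormal. Then

$$F_v(x^*)\le F_v\Big(\sum_lv_l\Big)=\frac{\mu N}{2}\le\frac1{8N}.$$

Hence $\|x^*\|^2\le N$. By Cauchy–Schwarz, $(1-\langle v_l,x^*\rangle)^2/(2N)\le F_v(x^*)$, so $\langle v_l,x^*\rangle\ge\frac12$ for every $l$. Any $x$ as in the second claim therefore has $\|x-x^*\|^2\ge N/32>(R/20)^2$.

The inequalities $\|x^*\|<R$ and $N/32>(R/20)^2$ are strict. So the conclusions persist when the Gram matrix is close to the identity. □

### 3.4 Useful lemmas

For each $d$, fix an algorithm that samples uniformly, has at most $e^{Sd}$ memory states, and runs for $T\le n^{P+1}$ steps. A query to component $i$ at time $t$ is answered by $\nabla F_v(x_t)+\nabla H_i(x_t)+e_{i,t}$, where the errors are drawn in advance. Let $D_j$ consist of all fields and errors of group $j$. The $D_j$ are independent.

Call a group *closed* at time $t$ if it contains $i_a$ for at least $\nu$ times $a$ with $t-\tau<a<t$. Otherwise call it *open*. We modify the oracle to leave queries to closed groups unanswered. This rule depends only on the indices. It changes the run with probability at most

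$$T\left((2\nu+1)\tau/n\right)^\nu\le C/n. \tag{3}$$

Put $x_0=0$. We measure progress along the chain by

$$\theta_l(t)\coloneqq\max_{0\le a<a'\le t}\frac{|\langle v_l,x_{a'}-x_a\rangle|}{\|x_{a'}-x_a\|},$$

with $0/0=0$, and with $\theta_l(t)=0$ for $t\le0$.

Fix a level $l\ge2$. Let $\bar v=2v_l-v_{l-1}-v_{l+1}$, or $\bar v=v_N-v_{N-1}$ if $l=N$. Write $\beta(x)=\langle\bar v,x\rangle$. The derivative of $\nabla F_v(x)$ with respect to $v_l$, in the direction $u$, is

$$\beta(x)\,u+\langle u,x\rangle\,\bar v. \tag{4}$$

Define

$$\vartheta(t)\coloneqq4\max_{|k-l|\le1}\theta_k(t)+4n^{3P+1}\max_{|k-l|\le1}\theta_k(t-\tau).$$

Then

$$|\beta(x_a)-\beta(x_{a'})|\le\vartheta(t)\|x_a-x_{a'}\|\quad(a,a'\le t),\qquad |\beta(x_a)|\le\frac{\vartheta(t)\delta_0}{\sqrt T}\quad(a\le t-\tau). \tag{5}$$

Consider a list of answered queries to one group. Stack their noises $\nabla H_i(x_a)+e_{i,a}$ into a vector $\epsilon$. Let $\Sigma$ be the covariance that $\epsilon$ would have if the queries were fixed. Stack the matrices $\beta(x_a)I_d$ into a matrix $M$. The *score* and the *information* of the list are

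$$Y\coloneqq M^\top\Sigma^{-1}\epsilon,\qquad \mathcal I\coloneqq M^\top\Sigma^{-1}M.$$

We use three standard facts about Gaussian regression.

- **(G1)** $Y$ and $\mathcal I$ do not depend on the order of the list.
- **(G2)** Suppose that each query is a function of earlier observations and of independent side information that includes $v$. Conditionally on these, the next increment of $Y$ is a centered Gaussian whose covariance is the increment of $\mathcal I$. This follows from the Cholesky factorization of $\Sigma$. It holds for any choice of the blocks of $M$ that is determined by the queries and by $v$.
- **(G3)** $u^\top\mathcal Iu$ is at most the squared Cameron–Martin norm of any shift of the fields $\hat H_i$ and the errors that shifts $\epsilon$ by $Mu$.

The first lemma bounds the information through pairs of queries only. A group may have received very many queries, and the lemma requires no control of their linear span.

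**Lemma 3.** *Take a group that is open at time $t$. Form the list of its answered queries before time $t$, and append a query at $x_t$ to any of its members. The information of this list satisfies*

$$\|\mathcal I\|\le\frac dm\,(C\log n)^{2\nu}\,\vartheta(t)^2 .$$

*Proof.* Fix a unit vector $u$. Call a query *old* if its time is at most $t-\tau$, and *recent* otherwise. Count the origin as an old point. There are at most $\nu$ recent queries.

For a point $x$, a vector $z$ and a scale $\ell$, define

$$\phi(y)=\langle z,y-x\rangle\, e^{-\|y-x\|^2/(2\ell^2)}.$$

This is a multiple of a derivative of one kernel in (2). By the reproducing property, its Cameron–Martin norm is at most $\sqrt{d/m}\,\|z\|/\ell$. Direct differentiation gives

$$\nabla\phi(x)=z,\qquad\|\nabla^2\phi\|\le\frac{3\|z\|}{\ell},\qquad\|\nabla\phi(y)\|\le\|z\|\Big(1+\frac{\|y-x\|^2}{\ell^2}\Big)e^{-\|y-x\|^2/(2\ell^2)} .$$

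Let $\Lambda_k=(C\log n)^k\vartheta(t)$. Starting from $\psi=0$, we process the recent points one at a time. After $k$ of them, we maintain three properties:

1. The Cameron–Martin norm of $\psi$ is at most $\sqrt{d/m}\,\Lambda_k$, and $\|\nabla^2\psi\|\le\Lambda_k$.
2. At old points, $\|\nabla\psi\|\le\Lambda_k\delta_0/\sqrt T$.
3. At processed points, $\|\nabla\psi-\beta u\|\le\Lambda_k\delta_0$.

Let $x$ be the next point, and let $\Delta\le r$ be its distance to the nearest old or processed point. By (5) and the three properties, the residual $z=\beta(x)u-\nabla\psi(x)$ satisfies

$$\|z\|\le2\Lambda_k(\Delta+\delta_0).$$

If $\Delta\le\delta_0\log n$, leave $\psi$ unchanged. Otherwise choose a scale with $\Delta/(2\log n)\le\ell\le\Delta/\log n$, and add $\phi$ to $\psi$. Then $\|z\|/\ell\le8\Lambda_k\log n$. At every old or processed point,

$$\|\nabla\phi\|\le4r\Lambda_k(1+\log^2n)\,e^{-(\log n)^2/2}\le\Lambda_k\delta_0/\sqrt T .$$

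In both cases the three properties hold for $k+1$.

The group has some size $g>\nu$, so one of its members has no recent query. Shift the field of that member by $-(g-1)\psi$, and every other field of the group by $\psi$. The shifts sum to zero, so the $H_i$ are shifted in the same way.

It remains to correct a discrepancy of at most $\Lambda_\nu\delta_0$ at each recent query, and at most $C\Lambda_\nu\delta_0/\sqrt T$ at each old query. We do this by shifting the oracle errors. They have covariance $m\delta_0^2I/d$, so this shift has squared norm at most $C(d/m)\Lambda_\nu^2$. The claim follows from (G3). □

To handle pairs of queries, we enlarge the state. Let $W_t$ consist of the memory after $t$ steps, together with a copy of the memory that is frozen at one fixed time. Then $W_t$ takes at most $e^{2Sd}$ values.

For a set $U$ of groups, let $\mathcal A_t^U$ be the $\sigma$-field generated by $v$, the seed, the indices $i_1,\ldots,i_t$, the state $W_t$, and the data $(D_j)_{j\notin U}$. Let $Y_j(t)$ be the score of the answered queries to group $j$ up to time $t$.

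The next lemma bounds the total effect of one more query to every group.

**Lemma 4.** *Select at most one member from each group $j\in U$ that is open at time $t$. The selection may depend on the past indices. Let $g_j$ be the answer that the selected member would give at time $t$, and let $Y_j^+$ be the score with this answer appended. Put*

$$\bar Y_j=\mathbb{E}\left[Y_j^+\,\middle|\,\mathcal A_{t-1}^U,\ (g_k)_k\right],$$

*and stack these vectors into $\bar Y$. Then*

$$\|\bar Y\|_{L^q}\le\Gamma_t\coloneqq d\,(C\log n)^\nu\, n^{-\gamma/2}\,\|\vartheta(t)\|_{L^q}+o_d(d).$$

*Proof.* Treat $v$, the seed, the past indices and $(D_j)_{j\notin U}$ as side information. Let $u=\bar Y/\|\bar Y\|$. This is a function of the side information, $W_{t-1}$ and $(g_j)_j$. By Jensen's inequality,

$$\|\bar Y\|_{L^q}\le\|\langle u,Y^+\rangle\|_{L^q}.$$

Fix a possible value $\mathsf w$ of $W_{t-1}$, and let $x^{\mathsf w}$ be the query that it prescribes. Consider the experiment that *first* observes the time-$t$ answers of all selected members at $x^{\mathsf w}$, and then runs the algorithm for $t-1$ steps.

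Let $Y^{0,\mathsf w}$ be the stacked scores of the selected groups after the initial observations, and let $Y^{\mathsf w}$ be their final scores. Let $u^{\mathsf w}$ be the function $u$ evaluated at $\mathsf w$ and at the initial observations. Define

$$X^{\mathsf w}=\langle u^{\mathsf w},Y^{\mathsf w}-Y^{0,\mathsf w}\rangle .$$

By (G2), $X^{\mathsf w}$ is the final value of a martingale with conditionally Gaussian increments. Let $V^{\mathsf w}$ be the sum of their conditional variances. Then $\mathbb{E}\exp(\lambda X^{\mathsf w}-\lambda^2V^{\mathsf w}/2)=1$ for every $\lambda$. Integrating over $\lambda\sim N(0,1)$, as in the method of mixtures [19], gives

$$\mathbb{E}\left[(1+V^{\mathsf w})^{-1/2}\exp\left(\frac{(X^{\mathsf w})^2}{2(1+V^{\mathsf w})}\right)\right]=1 .$$

Sum this identity over $\mathsf w$, and keep only the term $\mathsf w=W_{t-1}$. Dropping the superscript for this term, we obtain

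$$X^2=2(1+V)\left(2Sd+\tfrac12\log(1+V)+\Xi\right),\qquad \mathbb{E}e^{\Xi}\le1 .$$

For this value of $\mathsf w$, (G1) identifies the final scores with $Y^+$. Since $\|u\|\le1$, Lemma 3 gives $V\le(d/m)(C\log n)^{2\nu}\vartheta(t)^2$. All moments of $\vartheta(t)$ are $O_d(1)$, because $\theta_k\le\|v_k\|$. Therefore

$$\|X\|_{L^q}\le2d\,(C\log n)^\nu\sqrt{S/m}\,\|\vartheta(t)\|_{L^q}+o_d(d).$$

It remains to bound the initial scores. The noise in a single answer is isotropic. By (2), its variance per coordinate is at least $nmr^2/(2d)$. Hence

$$\|Y^{0,\mathsf w}\|\le|\beta(x^{\mathsf w})|\,\frac{\sqrt{2d}}{r\sqrt{nm}}\,\|\zeta^{\mathsf w}\|,$$

where $\zeta^{\mathsf w}$ is a standard Gaussian vector of dimension at most $nd$.

Gaussian concentration and a union bound show that $\max_{\mathsf w}\|\zeta^{\mathsf w}\|$ exceeds $\sqrt{nd}+2\sqrt{Sd}\le3\sqrt{nd}$ by at most a variable whose moments are $O_d(1)$. Also $|\beta(x_t)|\le r\vartheta(t)$, by (5). Thus

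$$\|Y^0\|_{L^q}\le\frac{5d}{\sqrt m}\,\|\vartheta(t)\|_{L^q}+o_d(d).$$

Since $|\langle u,Y^+\rangle|\le|X|+\|Y^0\|$ and $S/m=n^{-\gamma}$, the claim follows. □

Lemma 4 controls the sum of the squared norms of the estimated scores. We need the norm of their sum, which could be larger by a factor of order $\sqrt n$. This is a real possibility, because a running sum occupies only one vector. The next lemma shows that random arrivals make such sums slow to build.

**Lemma 5.** *Let $\mathcal A_t$ denote $\mathcal A_t^U$ when $U$ is the set of all groups. Then*

$$\Big\|\mathbb{E}\Big[\sum_jY_j(t)\,\Big|\,\mathcal A_t\Big]\Big\|_{L^q}\le C\max_{1\le a\le t}e^{C(t-a)/n}\,\Gamma_a .$$

*Proof.* Define

$$\Phi_t(U)=\mathbb{E}\Big\|\mathbb{E}\Big[\sum_{j\in U}Y_j(t)\,\Big|\,\mathcal A_t^U\Big]\Big\|^q,\qquad \omega(x,z)=\|x\|^{q-2}\|z\|^2+\|z\|^q .$$

Taylor's formula gives

$$c\,\omega(x,z)\le\|x+z\|^q-\|x\|^q-q\|x\|^{q-2}\langle x,z\rangle\le C\,\omega(x,z). \tag{6}$$

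*Revealing a group.* Fix $U$, and write $\mathcal A=\mathcal A_{t-1}^U$. Let $Z_j=\mathbb{E}[Y_j(t-1)\mid\mathcal A]$ and $Z=\sum_{j\in U}Z_j$. Revealing $D_j$ changes the estimate of the other scores by

$$\Delta_j=\mathbb{E}\Big[\sum_{k\in U\setminus j}Y_k(t-1)\,\Big|\,\mathcal A,D_j\Big]-(Z-Z_j).$$

This is centered given $\mathcal A$. So the lower bound in (6) gives

$$Q_j\coloneqq\Phi_{t-1}(U\setminus j)-\mathbb{E}\|Z-Z_j\|^q\ge c\,\mathbb{E}\,\omega(Z-Z_j,\Delta_j). \tag{7}$$

*One step of the algorithm.* The index $i_t$ is independent of the past and of the data. Suppose that its group is closed or lies outside $U$. Then the scores in $U$ do not change, and $W_t$ is determined by $\mathcal A$ and $i_t$. By Jensen's inequality, this case contributes no increase to $\Phi(U)$.

Otherwise $i_t$ lies in an open group $j\in U$, and $W_t$ is determined by $\mathcal A$, $i_t$ and the answer $g_j$. This answer is a function of $\mathcal A$ and $D_j$. Hence

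$$\mathbb{E}\Big[\sum_{k\in U}Y_k(t)\,\Big|\,\mathcal A,g_j\Big]=Z+\left(\mathbb{E}[Y_j^+\mid\mathcal A,g_j]-Z_j\right)+\mathbb{E}[\Delta_j\mid\mathcal A,g_j].$$

By (G2), $\mathbb{E}[Y_j^+\mid\mathcal A]=Z_j$. So both increments are centered given $\mathcal A$.

Take a selection in Lemma 4 that contains this index, and set $\bar Y_j=0$ when group $j$ is closed. When it is open, both $\mathbb{E}[Y_j^+\mid\mathcal A,g_j]$ and $Z_j$ are conditional expectations of $\bar Y_j$. The function $\omega$ is convex in its second argument, and

$$\omega(Z,\Delta_j)\le C\,\omega(Z-Z_j,\Delta_j)+C\|Z_j\|^q .$$

By (6), (7) and Jensen's inequality, the increase caused by this value of $i_t$ is at most

$$C\,\mathbb{E}\,\omega(Z,\bar Y_j)+C\,Q_j .$$

Each index has probability $1/n$, and $2\nu+1$ selections cover all indices. For each selection, $\sum_j\omega(Z,\bar Y_j)\le\|Z\|^q+2\|\bar Y\|^q$. Convexity of $\|\cdot\|^q$ gives $\sum_{j\in U}\|Z-Z_j\|^q\ge(|U|-q)\|Z\|^q$. Together with Lemma 4, these bounds yield

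$$\Phi_t(U)\le\Phi_{t-1}(U)+\frac Cn\Big[\sum_{j\in U}\Phi_{t-1}(U\setminus j)-(|U|-q-1)\,\Phi_{t-1}(U)+\Gamma_t^q\Big]. \tag{8}$$

*Averaging over $U$.* Let $J$ be the number of groups. Let $\varphi_t(k)$ be the average of $\Phi_t(U)$ over sets of size $k$, and put $\bar\varphi_t=\frac1J\sum_{k=1}^J\varphi_t(k)$. Since $\varphi_{t-1}(0)=0$, the large terms in (8) telescope:

$$\sum_{k=1}^J\left[k\,\varphi_{t-1}(k-1)-(k-q-1)\,\varphi_{t-1}(k)\right]\le(q+2)\sum_{k=1}^J\varphi_{t-1}(k).$$

Hence $\bar\varphi_t\le(1+C/n)\,\bar\varphi_{t-1}+C\,\Gamma_t^q/n$, with $\bar\varphi_0=0$.

Finally, Jensen's inequality, applied to the conditioning and then to the choice of $U$, gives $\varphi_t(k)\ge(k/J)^q\varphi_t(J)$. So $\varphi_t(J)\le(q+1)\bar\varphi_t$. Unrolling the recursion and enlarging $C$ proves the claim. □

We can now bound the speed at which information moves along the chain.

**Lemma 6.** *For $1\le l\le N$ and $0\le t\le T$,*

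$$\Theta_l(t)\coloneqq\limsup_{d\to\infty}\|\theta_l(t)\|_{L^q}\le n^{(3P+1)t/\tau-\gamma(l-1)/8}.$$

*Proof.* For $l=1$, use $\theta_1\le\|v_1\|$. Now let $l\ge2$. Fix $a<a'\le t$, and put $X=(x_{a'}-x_a)/\|x_{a'}-x_a\|$. If $a\ge1$, freeze the copy of the memory at time $a-1$. Then $X$ is a function of $W_{a'-1}$ and the seed.

Given the seed and the indices, the queries are functions of the answers. The density of the first $a'-1$ answers given $v$ is the Gaussian density evaluated at the realized queries. Only its mean depends on $v$. By (4), the gradient of its logarithm with respect to $v_l$ is

$$\mathcal S=\sum_jY_j(a'-1)+Y',$$

where $Y'$ is the total score formed with the blocks $\bar v\,x^\top$ in place of $\beta(x)I_d$.

Since $\Sigma\succeq\delta^2I/d$, the information associated with $Y'$ has trace at most $dTr^2\|\bar v\|^2/\delta^2$. So (G2) gives $\|Y'\|_{L^q}=O_d(\sqrt d)$.

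Integrate by parts in $v_l$, with the answers held fixed:

$$d\,\mathbb{E}\langle v_l,X\rangle^q=(q-1)\,\mathbb{E}\left[\|X\|^2\langle v_l,X\rangle^{q-2}\right]+\mathbb{E}\left[\langle\mathcal S,X\rangle\langle v_l,X\rangle^{q-1}\right].$$

Both $X$ and $v_l$ are $\mathcal A_{a'-1}$-measurable, so we may replace $\mathcal S$ by its conditional expectation. Hölder's inequality and Lemma 5 then give

$$\|\langle v_l,X\rangle\|_{L^q}\le\frac Cd\max_{1\le t'<t}e^{C(t-t')/n}\,\Gamma_{t'}+o_d(1).$$

There are at most $T^2$ pairs $(a,a')$. Taking the maximum over them costs a factor $T^{2/q}\le n^{\gamma/8}$. Substituting the value of $\Gamma_{t'}$, we find for large $n$ that

$$\Theta_l(t)\le n^{-\gamma/4}\max_{t'<t}\ \max_{|k-l|\le1}\ e^{C(t-t')/n}\left[\Theta_k(t')+n^{3P+1}\,\Theta_k(t'-\tau)\right].$$

We conclude by induction on $t$. The bracket is at most $2n^{(3P+1)t'/\tau-\gamma(l-2)/8}$. Also $e^{C(t-t')/n}\le n^{(3P+1)(t-t')/\tau}$. So $\Theta_l(t)$ is at most $2n^{-\gamma/8}\le1$ times the claimed bound. □

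### 3.5 Main Theorem

**Theorem 1.** *Fix $P\ge1$ and $\gamma\in(0,\frac12)$, and let $n$ be sufficiently large in terms of these. Let $1\le\kappa\le n^P$ and $1\le S,\rho\le n$. Then for all sufficiently large $d$, every $(S,\rho)$-algorithm that solves the problem under Assumptions 1–3 makes at least*

$$\frac{n^{1-2\gamma}\sqrt\kappa}{\rho\,S^{1/4}}$$

*queries. This holds even if $F$ is promised to be quadratic.*

*Proof.* Suppose first that $N<\log n$. Then the claimed bound is less than $n/3$. For any $R>0$, take $f_i(x)=\frac\mu2\|x\|^2$, and add $\pm n\mu R$ times the first coordinate to one component. Choose the component and the sign at random. An algorithm with $T'$ queries succeeds with probability at most $\frac12+\frac{T'}{2n}$. So $T'\ge n/3$.

Now let $N\ge\log n$, and put

$$T=\left\lfloor\frac{\gamma N\tau}{32(3P+1)}\right\rfloor\le n^{P+1}.$$

Suppose that for arbitrarily large $d$, some $(S,\rho)$-algorithm solves the problem with $T'\le(T-1)/(10\rho)$ queries.

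We simulate it with uniform sampling. Repeat its query point, and accept a sampled index $i$ with probability $np^i/\rho$. The accepted index has law $p$, and each acceptance takes $\rho$ queries on average. By Markov's inequality, the simulation finishes within $T-1$ steps with probability at least $0.9$.

The simulation needs one extra counter, so it has at most $e^{Sd}$ states for large $d$. Let $x_T$ be its output, projected onto the ball of radius $r$. On every valid instance, $\|x_T-x^*\|\le R/20$ with probability at least $\frac23-0.1>\frac12$.

Run the simulation on the instance of Section 3.3. For the modified oracle, Lemma 6 and Markov's inequality give

$$\limsup_{d\to\infty}\ \mathbb{P}\Big(\max_{l>N/2}|\langle v_l,x_T\rangle|>\tfrac14\Big)\le4rN\,n^{\gamma/8-\gamma N/32}\le\frac1n .$$

By (3) and Lemma 2, the success probability with the true oracle is at most $C/n+o_d(1)$. This is a contradiction.

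So more than $(T-1)/(10\rho)$ queries are needed for all large $d$. Finally,

$$N\tau\ge\frac{c\,n^{1-5\gamma/4}\sqrt\kappa}{S^{1/4}\log n},$$

which gives the stated bound for large $n$. □

**Corollary 1.** *Fix $P$. With the constants of Proposition 1, suppose that $(n\kappa)^{c_0}\le n^P$, $S\ge C\log n$ and*

$$\rho\,S^{1/4}\le\min\{n^{1/4},\sqrt\kappa\}.$$

*Then for sufficiently large $d$, the smallest number of queries with which an $(S,\rho)$-algorithm solves the problem is*

$$\frac{n^{1\pm o(1)}\sqrt\kappa}{\rho\,S^{1/4}}\qquad\text{as }n\to\infty.$$

*Proof.* In this range, the last term in Proposition 1 is the largest. Theorem 1 gives the lower bound for every fixed $\gamma$. □

**Corollary 2.** *In the setting of Theorem 1, let $R=200\sqrt{d/\mu}$. Suppose that on every instance satisfying Assumptions 1–3, the output of an $(S,\rho)$-algorithm is within total variation distance $\frac14$ of the density proportional to $e^{-F}$. Then the algorithm obeys the lower bound of Theorem 1. This holds even if the target is promised to be Gaussian.*

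*Proof.* For quadratic $F$, an exact sample $X$ satisfies $\mathbb{E}\|X-x^*\|^2\le d/\mu=(R/200)^2$. So it lies within $R/20$ of $x^*$ with probability at least $0.99$. The output of the algorithm does so with probability at least $0.74$, and Theorem 1 applies. □

## References

[1] Z. Allen-Zhu. Katyusha X: Simple momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.

[2] D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

[3] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[4] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[5] A. Raj and S. U. Stich. k-SVRG: Variance reduction for large scale optimization. arXiv:1805.00982, 2018.

[6] A. El Hanchi. A theory of variance reduction for optimization and sampling based on importance sampling. Manuscript, 2020.

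[7] A. El Hanchi and D. A. Stephens. Stochastic reweighted gradient descent. arXiv:2103.12293, 2021.

[8] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[9] Y. Arjevani. Limitations on variance-reduction and acceleration schemes for finite sum optimization. arXiv:1706.01686, 2017.

[10] A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.

[11] M. Menart, A. Nikolov and O. Shamir. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

[12] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. STOC, 2019.

[13] S. M. Berman. Local nondeterminism and local times of Gaussian processes. Indiana University Mathematics Journal, 1973.

[14] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

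[15] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[16] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[17] H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

[18] M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. NeurIPS, 2011.

[19] V. H. de la Peña, M. J. Klass and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. Annals of Probability, 2004.
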